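# The Price of Stationarity in Online Continuous Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online non-convex optimization has two standard substitutes for regret. Local regret asks that each point played be nearly stationary for the rewards seen so far. The $\alpha$-regret asks for an $\alpha$ fraction of the best fixed reward. For monotone DR-submodular rewards, Chen, Hassani and Karbasi (2018) bounded the latter by $O(\sqrt T)$ at $\alpha=1-1/e$. Offline, stationarity and approximation can be obtained together. We show that online they cannot, for any $\alpha>0$: every algorithm that makes polynomially many queries has linear $\alpha$-regret or linear local regret. This holds even if no past reward is forgotten, and even if the algorithm may inspect the current reward before playing. Quantitatively, the best ratio attainable by playing $\varepsilon$-stationary points is $\varepsilon$, up to logarithmic factors. We also settle the same question for the weaker first-order guarantee of online gradient ascent. Among deterministic algorithms with that guarantee, its ratio $1/2$ is optimal, while a randomized algorithm attains $1-1/e$.

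## 1 Introduction

Many learning systems receive their data over time and must act before all of it has arrived. A common response is to refit. After each new observation, one runs a local method on all the data until it stops making progress, and then deploys the result.

Online optimization explains why this works for concave rewards. The regularized-follow-the-leader (RFTL) algorithm plays a nearly stationary point of the accumulated reward, and its regret over $T$ rounds is $O(\sqrt T)$ (Shalev-Shwartz, 2012). Fitting the past and earning well in the future are therefore compatible.

Without concavity, these two goals have been pursued separately. Hazan et al. (2017) kept the first. Their *local regret* measures how far each play is from stationarity for an average of past rewards, and they minimized it efficiently for all bounded smooth functions. Chen et al. (2018) kept the second. For monotone DR-submodular rewards, their Meta-Frank-Wolfe and Online Gradient Ascent algorithms earn $1-1/e$ and $1/2$ of the best fixed reward, up to $O(\sqrt T)$. They presented this global guarantee as an alternative to local regret.

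In this work, we ask whether their theorems can be strengthened to give both guarantees. There are good reasons to expect so. Every stationary point of a monotone DR-submodular function is a $1/2$-approximation (Hassani et al., 2017). Offline, gradient ascent started from a $(1-1/e)$-approximation reaches a nearly stationary point and only gains value on the way. Nevertheless, insisting on stationarity online destroys the approximation guarantee entirely.

**Our contributions.** For smooth monotone DR-submodular rewards, we prove the following.

- For every $\alpha>0$, an algorithm with polynomially many queries and sublinear $\alpha$-regret must fail to be $\tilde\Omega(\alpha)$-stationary in an $\tilde\Omega(\alpha)$ fraction of the rounds. Its local regret is therefore linear. The hard feasible set is a down-closed polytope of dimension $O_\alpha(\log T)$.
- The tolerance and the fraction are each optimal up to logarithmic factors. When no reward is forgotten, the conflict disappears if the rewards are concave or if exponentially many queries are allowed.
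- Online Gradient Ascent has a different local guarantee: it has no regret against the linearized rewards. For $\gamma$-weakly DR-submodular rewards, its ratio $\gamma^2/(1+\gamma^2)$ is optimal among deterministic algorithms with this property. With randomization, the property can be added to Meta-Frank-Wolfe at a cost of $O(\sqrt T)$.

## 2 Preliminaries

### 2.1 Notation

**Domain.** Functions are defined on a box $\mathcal X=[0,b]^n$. The feasible set $\mathcal P\subseteq\mathcal X$ is compact and convex, with diameter $D$ and Euclidean projection $\Pi_{\mathcal P}$. We write $z_+=\max\{z,0\}$.

**Smoothness.** A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Stationarity.** For $x\in\mathcal P$, let
$$\sigma(F,x)=\|\Pi_{\mathcal P}(x+\nabla F(x))-x\|.$$
We call $x$ *$\varepsilon$-stationary* for $F$ if $\sigma(F,x)\le\varepsilon$. This is the norm of the projected gradient of Hazan et al. (2017), with step size $1$.

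### 2.2 Submodularity

A differentiable function $f$ is *monotone* if $\nabla f\ge0$. For $\gamma\in(0,1]$, it is *$\gamma$-weakly DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\gamma\nabla f(y)$, with inequalities taken coordinatewise. When $\gamma=1$ it is *DR-submodular*. Such a function is concave along nonnegative directions.

All instances in this paper are *normalized*. This means that $\mathcal P$ lies in the unit ball, and every reward is monotone, $1$-Lipschitz, $1$-smooth and $[0,1]$-valued on $\mathcal X$. Rewards are DR-submodular unless we say otherwise.

### 2.3 Online Continuous Submodular Maximization

An adversary fixes $f_1,\dots,f_T$ in advance. In round $t$, the learner plays $x_t\in\mathcal P$, earns $f_t(x_t)$, and gains access to $f_t$. A *query* returns the value and gradient of one accessible function at any point of $\mathcal X$, feasible or not. All other computation is free.

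The *$\alpha$-regret* is
$$\mathcal R_\alpha=\alpha\max_{x\in\mathcal P}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t).$$
For a window $w\le T$, let $F_{t,w}=\frac1w\sum_{i=0}^{w-1}f_{t-i}$, where $f_s=0$ for $s\le0$. The *local regret* and the number of non-stationary rounds are
$$\mathcal L_w=\sum_{t=1}^T\sigma(F_{t,w},x_t)^2,\qquad \mathcal N_w(\varepsilon)=\#\{t:\sigma(F_{t,w},x_t)>\varepsilon\}.$$
Clearly $\mathcal L_w\ge\varepsilon^2\mathcal N_w(\varepsilon)$. Hazan et al. (2017) attain $\mathcal L_w=O(T/w^2)$ efficiently. The choice $w=T$ corresponds to refitting on all the data.

Finally, the *first-order regret* is
$$\mathcal R^{\rm lin}=\max_{y\in\mathcal P}\sum_{t=1}^T\langle\nabla f_t(x_t),y-x_t\rangle.$$

Our upper bounds use two known results.

**Fact 1** (Chen et al., 2018, Theorem 1). Meta-Frank-Wolfe with $\lceil\sqrt T\rceil$ inner learners is deterministic, makes $\lceil\sqrt T\rceil$ queries per round, and has $\mathcal R_{1-1/e}=O(\sqrt T)$ on normalized instances.

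**Fact 2** (Zinkevich, 2003; Hazan, 2016, Theorem 3.1). For any vectors $\xi_t$ of norm at most $1$, the iterates $z_{t+1}=\Pi_{\mathcal P}(z_t+D\xi_t/\sqrt t)$ satisfy $\sum_{t\le T}\langle\xi_t,y-z_t\rangle\le\frac32D\sqrt T$ for all $y\in\mathcal P$.

## 3 Algorithms and Main Results

### 3.1 No Guarantee under Sublinear Local Regret

We begin with the adversary. Its aim is to reward each direction only while the learner cannot find it, and to make that direction attractive once its rewards have ended.

Fix $\alpha\in(0,1]$ and a query budget $Q$. Put $r=1.1$ and $\rho=r^3-r^2=0.121$. Let $K$ be the least positive integer with $64K^2r^{-K}\le\alpha$, so that $K=\Theta(\log(2/\alpha))$. Set
$$\tau=r^{-K},\qquad m=\Big\lceil 8\tau^{-2}\log\frac{Q+T}{\tau}\Big\rceil,\qquad n=2m(K+2).$$

The coordinates form $K+2$ *groups*. Group $j$ consists of $m$ pairs $(x_{j,i,0},x_{j,i,1})$. Let $\mathcal X=[0,m^{-1/2}]^n$ and
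$$s_j(x)=\sqrt m\,\max_{i\le m}(x_{j,i,0}+x_{j,i,1}),\qquad \mathcal P=\Big\{x\ge0:\sum_js_j(x)\le1\Big\}.$$
Thus the groups share one unit of budget, and $s_j$ is the amount spent on group $j$.

In each group, the adversary secretly selects one coordinate from every pair. Let $h_j$ be the unit vector equal to $m^{-1/2}$ on the selected coordinates of group $j$. Let $\bar h_j$ be the corresponding vector on the unselected ones. Write $a_j=\langle h_j,x\rangle$ and $b_j=\langle\bar h_j,x\rangle$, and define
$$A(a,b)=a+b-\frac{(a+b)^2}{4}+\frac{(a-b-\tau)_+^2}{4},\qquad A_j=A(a_j,b_j),$$
$$g_k=A_k+\rho\,(1-A_k)(A_{k+1}+A_{k+2}),\qquad 1\le k\le K.$$

> **Algorithm 1: The adversary for a window $2K\le w\le T$**
>
> Let $B=\lfloor w/(2K)\rfloor$. For each $t_0\in\{0,2w,4w,\dots\}$ with $t_0+w\le T$, run the following *epoch* from round $t_0+1$.
>
> 1. Draw all selections afresh, independently and uniformly.
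> 2. For $k=1,\dots,K$:
>    - *Reward stage $k$:* present $\frac\tau2r^kg_k$ for $B$ rounds.
>    - *Hint stage $k$:* present $\frac\tau2k\,a_k$ for $B$ rounds.
>
> In all remaining rounds, present the zero function.

To see the idea, note that spending $z$ along $h_j$ gives $A_j\approx z$. A learner who does not know $h_j$ obtains at most $z-z^2/4$. During reward stage $k$, the learner knows $h_{k-1}$, which now earns nothing, but does not know $h_k$.

By the end of this stage, $h_k$ has accumulated about ten percent more reward than $h_{k-1}$. Two effects conceal this lead. Near $h_{k-1}$, the product term in $g_{k-1}$ cancels it to first order, because $r^3=r^2+\rho$. Farther away, the loss $z^2/4$ outweighs it. The coupling between groups two apart removes stationary points that would otherwise mix groups $k-2$ and $k$.

A learner who must be stationary is therefore held in group $k-1$. The hint then reveals $h_k$ at negligible cost, and the process repeats at a larger scale.

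**Theorem 1 (Proof in Appendix A).** *Let $\alpha\in(0,1]$ and $2K\le w\le T$. Algorithm 1 produces normalized DR-submodular instances on a down-closed polytope of dimension*
$$n=O\big(\alpha^{-2}K^5\log((Q+T)/\alpha)\big).$$
*On these instances, every randomized algorithm with at most $Q$ queries satisfies*
$$\mathbb E[\mathcal R_\alpha]+\mathbb E[\mathcal N_w(\varepsilon)]\ \ge\ \frac{\alpha T}{64K},\qquad\text{where }\ \varepsilon=\frac{\alpha}{12000K^3}.$$
*This remains true if the algorithm may query $f_t$ before choosing $x_t$.*

In particular,
$$\mathbb E[\mathcal R_\alpha]=\Omega(\alpha T/K)\qquad\text{or}\qquad\mathbb E[\mathcal L_w]=\Omega(\alpha^3T/K^7).$$
For fixed $\alpha$ and polynomial $Q$, the dimension is $O(\log T)$. Hence no algorithm with $\mathrm{poly}(n,T)$ queries can bound both regrets by $\mathrm{poly}(n)\,T^{1-\delta}$, for any $\alpha,\delta>0$ and any growing window.

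With $w=T$, the theorem covers every efficient way of refitting to convergence. The learner may use warm starts, random restarts, or any regularizer whose gradient has norm $o(T)$. It may also start from the point proposed by Meta-Frank-Wolfe. In that last case, the ascent steps only improve the fit to the past, yet they reduce the guaranteed ratio from $1-1/e$ to zero.

### 3.2 Matching Guarantees via Meta-Frank-Wolfe

Theorem 1 leaves room only for a simple compromise. Let $y_t$ be the point proposed by Meta-Frank-Wolfe. Let $z_t$ be a $(1/w)$-stationary point of $F_{t-1,w}$, found by projected gradient ascent. The learner can move a small part of the way from $z_t$ to $y_t$, or it can play $y_t$ occasionally. Either rule uses $O(w^3+\sqrt T)$ queries per round.

**Theorem 2 (Proof in Appendix B).** *Let $0<\alpha\le1-1/e$ and $\theta=\alpha/(1-1/e)$.*

*(a) Playing $(1-\theta)z_t+\theta y_t$ gives $\mathcal R_\alpha=O(\sqrt T)$ and $\mathcal N_w(10\alpha+3/w)=0$.*

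*(b) Playing $y_t$ with probability $\theta$, and $z_t$ otherwise, gives $\mathbb E[\mathcal R_\alpha]=O(\sqrt T)$ and $\mathbb E[\mathcal N_w(3/w)]\le2\alpha T$.*

Consider algorithms with polynomially many queries that are $\varepsilon$-stationary in every round, for a small fixed $\varepsilon$ and a growing window. By Theorems 1 and 2, the best ratio they can guarantee lies between $\Omega(\varepsilon)$ and $O(\varepsilon\log^3(1/\varepsilon))$.

Standard algorithms show that, at $w=T$, Theorem 1 needs both non-concavity and the limit on queries.

**Proposition 1 (Proof in Appendix B).** *For concave rewards, RFTL has $\mathcal R_1=O(\sqrt T)$ and $\mathcal L_T\le4$. For arbitrary normalized rewards, a randomized algorithm with $(3T)^n$ queries per round has $\mathbb E[\mathcal R_1]$ and $\mathbb E[\mathcal L_T]$ both at most $O(\sqrt{nT\log(3T)})$.*

### 3.3 $1/2$ versus $1-1/e$ under First-Order Regret

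Chen et al. (2018) analyze Online Gradient Ascent by proving $\mathcal R^{\rm lin}=O(\sqrt T)$ and then using the inequality
$$\mathcal R_{\gamma^2/(1+\gamma^2)}\le\frac{\gamma}{1+\gamma^2}\,\mathcal R^{\rm lin}.$$
Small first-order regret is also a form of stationarity. It says that shifting all plays slightly toward one common point would not have helped. Unlike local regret, it is compatible with a constant ratio, and we now determine the best one.

A deterministic learner can be pinned near a poor local maximum. A randomized learner escapes by playing on the segment between a gradient ascent iterate and the proposal of another algorithm. The distribution on this segment balances the learner's shortfalls against the two endpoints.

> **Algorithm 2: Randomized interpolation**
>
> Input: a deterministic online algorithm with proposals $y_t$. Choose $z_1\in\mathcal P$ and set $V_0=W_0=0$. For $t=1,\dots,T$:
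>
> 1. If $W_{t-1}\le0$, set $S_t=1$. Otherwise, if $V_{t-1}\le0$, set $S_t=0$. Otherwise, draw $S_t\in[0,1]$ with $\Pr[S_t\le s]=s^{V_{t-1}/W_{t-1}}$.
> 2. Play $x_t=z_t+S_t(y_t-z_t)$ and query $\xi_t=\nabla f_t(x_t)$.
> 3. Set $V_t=V_{t-1}+f_t(y_t)-f_t(x_t)$ and $W_t=W_{t-1}+\langle\xi_t,z_t-x_t\rangle$.
> 4. Set $z_{t+1}=\Pi_{\mathcal P}(z_t+D\xi_t/\sqrt t)$.

**Theorem 3 (Proof in Appendix C).**

*(a) Let $\gamma\in(0,1]$ and $\alpha>\gamma^2/(1+\gamma^2)$, and let $\mathcal P=\{x\in\mathbb R_+^2:x_1+x_2\le1\}$. There is $c>0$ such that every deterministic algorithm has $\max\{\mathcal R_\alpha,\mathcal R^{\rm lin}\}\ge cT$ on some normalized $\gamma$-weakly DR-submodular instance. No limit on queries is needed.*

*(b) Algorithm 2 satisfies*
$$\mathbb E[\mathcal R^{\rm lin}]\le3D\sqrt T,\qquad \mathbb E\sum_{t=1}^Tf_t(x_t)\ge\sum_{t=1}^Tf_t(y_t)-D\sqrt{2T}.$$
*In particular, with Meta-Frank-Wolfe as input and DR-submodular rewards, $\mathbb E[\mathcal R^{\rm lin}]$ and $\mathbb E[\mathcal R_{1-1/e}]$ are both $O(\sqrt T)$.*

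## 4 Related Work

**Submodular functions.** Bian et al. (2017) obtained the ratio $1-1/e$ for monotone DR-submodular maximization. Hassani et al. (2017) proved that stationary points attain $1/2$ and that this is tight. Our function $A$ is the two-element coverage function $a+b-ab$, flattened near the diagonal and on one side of it. Hiding a partition in this way is the symmetry-gap technique of Feige et al. (2011) and Vondrák (2013). One copy of $A$ hides only a factor $3/4$. What is new here is the chain of coupled copies, which controls every stationary point the learner can find and drives the ratio to zero.

**Online optimization.** Local regret is due to Hazan et al. (2017), and Hallak et al. (2021) extended it to composite problems. Exact regret is attainable for non-convex rewards given a global sampling or optimization oracle (Krichene et al., 2015; Agarwal et al., 2019; Suggala and Netrapalli, 2020).

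Three negative results are closest to Theorem 1.

- Kakade et al. (2009) showed that following an approximate leader can fail for particular approximation algorithms. Theorem 1 applies to every efficient rule for choosing a stationary point.
- Schneider and Vodrahalli (2024) showed that mean-based learners on a sliding window can have linear exact regret for linear rewards. That obstacle comes from forgetting. It is absent at $w=T$, which is the main case of our theorem.
- Hallak (2026) gave a convex example in which one sequence of plays has small local regret and linear dynamic regret. This shows that one guarantee does not imply another, whereas we show that two guarantees exclude each other.

Cai et al. (2024) study regret against local deviations, which is closely related to $\mathcal R^{\rm lin}$. Algorithm 2 uses the approachability argument of Blackwell (1956). It also borrows the idea of turning a gradient at a random point of a segment into a difference of values (Cutkosky et al., 2023; Zhang and Cutkosky, 2024).

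**Online submodular optimization.** Chen et al. (2018) brought the meta-actions of Streeter and Golovin (2008) to general continuous DR-submodular rewards. Zhang et al. (2022) later reached $1-1/e$ with one stochastic gradient per round by ascending an auxiliary function. Pedramfar and Aggarwal (2027) proved that, with polynomially many queries, the optimal ratio over general convex sets is $\gamma^2/(1+\gamma^2)$ if queries must be feasible and $1-e^{-\gamma}$ otherwise. Our lower bounds do not restrict where queries are made. The poor local maximum used in Theorem 3(a) is of the kind found by these authors and by Hassani et al. (2017). Our addition is an adversary that holds every deterministic first-order learner near it.

## 5 Conclusion

We showed that the guarantees of online continuous submodular maximization cannot be combined efficiently with sublinear local regret, at any approximation ratio. Tolerating a stationarity error $\varepsilon$ buys a ratio of order $\varepsilon$, up to logarithms. First-order regret is a milder requirement. It limits deterministic algorithms to the ratio of Online Gradient Ascent and does not lower the ratio of randomized ones.

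Two questions remain open. Our bounds place the least local regret at ratio $\alpha$ between $\tilde\Omega(\alpha^3T)$ and $O(\alpha^2T+T/w^2)$. We also do not know whether unlimited queries allow a version of Proposition 1 that is free of the dimension.

## References

- N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. *AISTATS*, 2017.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng. On tractable $\Phi$-equilibria in non-concave games. *NeurIPS*, 2024.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- L. Chen, H. Hassani, and A. Karbasi. Online continuous submodular maximization. *AISTATS*, 2018.
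- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
- N. Hallak, P. Mertikopoulos, and V. Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *ICML*, 2021.
- H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.
- E. Hazan. Introduction to online convex optimization. *Found. Trends Optim.*, 2016.
- E. Hazan, K. Singh, and C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
- S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 2009.
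- W. Krichene, M. Balandat, C. Tomlin, and A. Bayen. The Hedge algorithm on a continuum. *ICML*, 2015.
- M. Pedramfar and V. Aggarwal. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940, 2027.
- J. Schneider and K. Vodrahalli. Online learning with bounded recall. *ICML*, 2024.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
- A. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
- J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.
- Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.
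- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Theorem 1

The proof uses four lemmas. Lemma 1 concerns a projected gradient step, and Lemma 2 checks that the instance is admissible. Lemma 3 locates the stationary points that do not use the hidden vector. Lemma 4 shows that the learner cannot find that vector.

The definition of $K$ gives $K\ge4$ and
$$\frac{\alpha}{71K^2}\le\tau\le\frac{\alpha}{64K^2},\qquad\text{hence}\qquad \varepsilon\le\frac{\tau}{160K}.\tag{1}$$
The lower bound on $\tau$ follows from the minimality of $K$. It also yields the stated bound on $n$.

**Lemma 1.** *Let $F$ be $1$-smooth, $x\in\mathcal P$, $x^+=\Pi_{\mathcal P}(x+\nabla F(x))$ and $\sigma=\sigma(F,x)$. Then $F(x^+)\ge F(x)+\sigma^2/2$, and*
$$\langle\nabla F(x^+),y-x^+\rangle\le2\sigma\|y-x^+\|\qquad\text{for all }y\in\mathcal P.$$

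*Proof.* The projection satisfies $\langle\nabla F(x),y-x^+\rangle\le\langle x^+-x,y-x^+\rangle$ for all $y\in\mathcal P$. Taking $y=x$ gives $\langle\nabla F(x),x^+-x\rangle\ge\sigma^2$, and smoothness gives the first claim. The second follows from Cauchy–Schwarz and $\|\nabla F(x^+)-\nabla F(x)\|\le\sigma$. ∎

Let $x^{(j)}$ denote the part of $x$ in group $j$. For $x\ge0$, the definitions give
$$\|x^{(j)}\|\le s_j,\qquad a_j+b_j\le s_j.\tag{2}$$

**Lemma 2.** *On $[0,1]^2$, the function $A$ satisfies*
$$0\le\partial_bA\le\partial_aA\le1,\qquad \partial_aA\ge1-b-\tfrac\tau2,\qquad \partial_aA-\partial_bA=(a-b-\tau)_+,$$
$$\max\{0,a-\tfrac\tau2\}\le A\le\min\{1,a+b\}.$$
*Moreover, every instance produced by Algorithm 1 is normalized and DR-submodular.*

*Proof.* Differentiation gives
$$\partial_aA=\max\Big\{1-\frac{a+b}2,\ 1-b-\frac\tau2\Big\},\qquad \partial_bA=\min\Big\{1-\frac{a+b}2,\ 1-a+\frac\tau2\Big\}.$$
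This proves the derivative claims, and shows that both derivatives are nonincreasing in $a$ and $b$. The bounds on $A$ follow from $A(0,0)=0$, $A(1,1)=1$ and $A(a,b)\ge A(a,0)\ge a(1-\tau/2)$. Also $\|\nabla A\|\le\sqrt2$. In the coordinates $(a\pm b)/\sqrt2$, the function $A$ is a sum of two univariate $1$-smooth functions, so it is $1$-smooth.

On $\mathcal X$ we have $a_j,b_j\in[0,1]$. The vectors $h_j,\bar h_j$ are nonnegative and orthonormal, so it suffices to study $g_k$ in the variables $(a_j,b_j)$.

Write $g_k=\Gamma(A_k,A_{k+1},A_{k+2})$ with $\Gamma(z)=z_0+\rho(1-z_0)(z_1+z_2)$. On $[0,1]^3$, the function $\Gamma$ takes values in $[0,1]$. Its partial derivatives are nonnegative, nonincreasing, and at most $1,\rho,\rho$. Its Hessian has norm $\sqrt2\rho$.

Each partial derivative of $g_k$ is thus a product of nonnegative nonincreasing functions. Hence $g_k$ is monotone and DR-submodular. By the chain rule, $\|\nabla g_k\|\le\sqrt{2(1+2\rho^2)}\le2$, and $g_k$ is $(1+2\sqrt2\rho)$-smooth, hence $2$-smooth.

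Since $\tau r^k\le1$ and $\tau k\le1$, all presented functions are normalized, with values at most $1/2$. Finally, $\mathcal P\subseteq\mathcal X$ by definition, and $\mathcal P$ lies in the unit ball by (2). ∎

**Lemma 3.** *Let $3\le\ell\le K-1$, $\lambda\in[0,1]$, and*
$$\Phi=\sum_{j=1}^{\ell}(r^jg_j+j\,a_j)+\lambda r^{\ell+1}g_{\ell+1}.$$
*Suppose that $x\in\mathcal P$ satisfies $a_{\ell+1}-b_{\ell+1}\le\tau$ and*
$$\langle\nabla\Phi(x),y-x\rangle\le\tfrac1{10}\|y-x\|\qquad\text{for all }y\in\mathcal P.\tag{3}$$
*Then $x$ vanishes outside group $\ell$. In particular, $g_{\ell+1}(x)=0$.*

*Proof.* All quantities are evaluated at $x$. Put
$$U=r^\ell,\qquad s=s_\ell,\qquad u=s_\ell-a_\ell.$$
Then $u\ge b_\ell\ge0$ and $U\tau\le1/1.1$. By Lemma 2 and (2), $A_j\le s_j$, so $\sum_jA_j\le1$.

**Derivatives.** Let $\omega_j$ be the coefficient of $g_j$ in $\Phi$. Take $\omega_j=0$ and $A_j=0$ for indices that do not occur. The derivative of $\sum_i\omega_ig_i$ with respect to $A_j$ is
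$$c_j=\omega_j(1-\rho A_{j+1}-\rho A_{j+2})+\rho\omega_{j-1}(1-A_{j-1})+\rho\omega_{j-2}(1-A_{j-2})\ \ge0.$$
We have $\rho/r=0.11$, $\rho/r^2=0.1$ and $r^j+\rho r^{j-1}+\rho r^{j-2}=r^{j+2}$. Therefore
$$\begin{aligned}
c_\ell&=U\big[1.21-0.1A_{\ell-2}-0.11A_{\ell-1}-0.121(A_{\ell+1}+A_{\ell+2})\big],\\
c_{\ell-1}&\le U\big[1.1-0.11A_{\ell+1}\big],\\
c_{\ell+1}&\le U\big[1.21+0.121(1-A_\ell)\big],\\
c_j&\le U\qquad\text{if }|j-\ell|\ge2.
\end{aligned}\tag{4}$$
The last line uses $c_j\le r^{j+2}$ for $j\le\ell-2$, and $c_j\le\rho(1+r)U$ for $j\ge\ell+2$. The first line gives $1.089U\le c_\ell\le1.21U$.

Let $p_j=\partial\Phi/\partial a_j$ and $q_j=\partial\Phi/\partial b_j$. Lemma 2 gives
$$0\le q_j\le p_j\le c_j+j\,\mathbf 1\{j\le\ell\},\qquad p_\ell-q_\ell=\ell+c_\ell(a_\ell-b_\ell-\tau)_+,\tag{5}$$
$$p_\ell\ \ge\ c_\ell\big(1-u-\tfrac\tau2\big)+\ell\ \ge\ c_\ell-1.21Uu+\ell-0.55.\tag{6}$$

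**Three feasible moves.** First, if $\sum_js_j<1$, we can add a small multiple of $h_\ell$ to $x$. This contradicts (3), since $p_\ell\ge\ell$. Hence $\sum_js_j=1$.

Second, for $j\ne\ell$, consider $y=x-x^{(j)}+s_jh_\ell\in\mathcal P$. By (2), $\|y-x\|\le\sqrt2s_j$. Thus (3) gives
$$s_jp_\ell\le a_jp_j+b_jq_j+0.15s_j.\tag{7}$$
By (2) and (5), it follows that
$$p_\ell>p_j+0.15\quad\Longrightarrow\quad s_j=0.\tag{8}$$

Third, consider $y=x-x^{(\ell)}+sh_\ell\in\mathcal P$. The entries of $y-x$ have absolute value at most $s/\sqrt m$, and these absolute values sum to $\sqrt m(u+b_\ell)\le2\sqrt m\,u$. So $\|y-x\|^2\le2su$. The left side of (3) equals $p_\ell u-q_\ell b_\ell\ge(p_\ell-q_\ell)u$. Hence
$$(p_\ell-q_\ell)^2u\le s/50,\qquad\text{and in particular}\qquad u\le s/50.\tag{9}$$

**Groups with $|j-\ell|\ge2$.** By (6) and (9), $p_\ell\ge U+\ell-0.55$. By (4) and (5), $p_j\le U+\ell-2$. So $s_j=0$ by (8), and hence $A_j=0$.

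**Group $\ell-1$.** Now (4) gives
$$c_\ell-c_{\ell-1}\ge U\big[0.11-0.11A_{\ell-1}-0.011A_{\ell+1}\big]\ge0.11Us\ge1.21Uu.$$
Here we used $A_{\ell-1}+A_{\ell+1}\le1-s$ and then (9). By (5) and (6), $p_\ell-p_{\ell-1}\ge0.45$. So $s_{\ell-1}=0$ by (8).

**Group $\ell+1$.** Let $v=s_{\ell+1}=1-s$, and suppose that $v>0$. Put $z=a_{\ell+1}+b_{\ell+1}\le v$. Since $a_{\ell+1}-b_{\ell+1}\le\tau$, both $p_{\ell+1}$ and $q_{\ell+1}$ equal $c_{\ell+1}(1-z/2)$. The function $z(1-z/2)$ increases on $[0,1]$, so (7) gives
$$p_\ell\le c_{\ell+1}(1-v/2)+0.15.$$
Lemma 2 gives $1-A_\ell\le v+u+\tau/2$. Substituting this into (4), we obtain
$$p_\ell\le U\big[1.21-0.484v+0.121u\big]+0.205.$$
On the other hand, (4), (6) and $\ell\ge3$ give
$$p_\ell\ge U\big[1.21-0.121v-1.21u\big]+2.45.$$
Together these imply $0.363Uv+2.245\le1.331Uu$. Therefore
$$v\le4u\qquad\text{and}\qquad Uu>1.$$
The first inequality and (9) give $a_\ell-b_\ell\ge1-v-2u\ge1-6u\ge0.88$. Since $\tau\le1/64$, (5) now gives $p_\ell-q_\ell\ge U/2$. Then (9) yields $u\le4/(50U^2)$, which contradicts $Uu>1$. Hence $v=0$. ∎

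**Lemma 4.** *If round $t$ belongs to reward stage $k$ of an epoch, then*
$$\Pr\big[a_k(x_t)-b_k(x_t)>\tau/2\big]\le\tau.$$

*Proof.* Condition on the learner's random bits and on all selections except those of group $k$ in this epoch. The sum $a_k+b_k$ does not depend on the remaining selections. Hint stage $k$ has not yet begun, so $f_1,\dots,f_t$ depend on them only through the term $(a_k-b_k-\tau)_+^2/4$ of $A_k$.

Delete this term and run the learner until it plays $x_t$, stopping it if it attempts more than $Q$ queries. This reference run queries or plays at most $Q+T$ points. None of them depends on the remaining selections.

At a fixed point of $\mathcal X$, the difference $a_k-b_k$ is a sum of $m$ independent symmetric terms, each of absolute value at most $1/m$. By Hoeffding's inequality, it exceeds $\tau/2$ with probability at most $e^{-m\tau^2/8}\le\tau/(Q+T)$.

So, with probability at least $1-\tau$, it is at most $\tau/2$ at all points of the reference run. The deleted term then vanishes near each of them. By induction on the queries, the actual run coincides with the reference run through the choice of $x_t$. ∎

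*Proof of Theorem 1.* We first bound the optimum. There are $\lfloor(T+w)/(2w)\rfloor\ge T/(3w)$ epochs, and $B\ge w/(4K)$. Thus at least $T/(12K)$ rounds belong to a reward stage $K$.

Let $x^*$ equal $1/(2\sqrt m)$ on every coordinate of group $K$ and zero elsewhere. It is feasible and has $A_K=3/4$ under every selection. It therefore earns $3/8$ in each of these rounds, so
$$\max_{x\in\mathcal P}\sum_{t=1}^Tf_t(x)\ge\frac{T}{32K}.\tag{10}$$

We next bound the learner's reward. In hint stages, in reward stages $k\le3$, and outside the epochs, $f_t\le K\tau/2$ everywhere.

Consider a round $t$ in reward stage $k=\ell+1\ge4$. Its window contains all earlier rounds of the current epoch and no round of another epoch. Hence
$$F_{t,w}=\frac{\tau B}{2w}\,\Phi,\qquad\frac{\tau B}{2w}\ge\frac{\tau}{8K},$$
with $\Phi$ as in Lemma 3.

Suppose that $x_t$ is $\varepsilon$-stationary and $a_k(x_t)-b_k(x_t)\le\tau/2$. Let $x^+=\Pi_{\mathcal P}(x_t+\nabla F_{t,w}(x_t))$. By Lemma 1, the point $x^+$ satisfies (3), because $2\varepsilon\cdot8K/\tau\le1/10$ by (1). Moreover,
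$$a_k(x^+)-b_k(x^+)\le\tau/2+\sqrt2\,\varepsilon\le\tau.$$
Lemma 3 gives $f_t(x^+)=0$. As $f_t$ is $1$-Lipschitz, $f_t(x_t)\le\varepsilon\le K\tau/2$.

By Lemma 4, the expected number of rounds not yet covered is at most $\mathbb E[\mathcal N_w(\varepsilon)]+\tau T$. Each pays at most $1/2$. Using (1),
$$\mathbb E\sum_{t=1}^Tf_t(x_t)\le K\tau T+\mathbb E[\mathcal N_w(\varepsilon)]\le\frac{\alpha T}{64K}+\mathbb E[\mathcal N_w(\varepsilon)].$$
Subtracting this from $\alpha$ times (10) proves the theorem. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

### B.1 Theorem 2

*Proof.* The function $F_{t-1,w}$ is $1$-smooth and takes values in $[0,1]$. By Lemma 1, projected gradient ascent finds $z_t$ within $2w^2+1$ steps, each costing at most $w$ queries. The gradients of $F_{t,w}$ and $F_{t-1,w}$ differ by at most $2/w$, so $\sigma(F_{t,w},z_t)\le3/w$.

For (a), the map $x\mapsto\sigma(F_{t,w},x)$ is $3$-Lipschitz, and $\|x_t-z_t\|\le2\theta$. Hence $\sigma(F_{t,w},x_t)\le3/w+6\theta\le3/w+10\alpha$. By monotonicity, nonnegativity and concavity along nonnegative directions,
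$$f_t(x_t)\ge f_t(\theta y_t)\ge\theta f_t(y_t).$$
So $\mathcal R_\alpha$ is at most $\theta$ times the $(1-1/e)$-regret of Meta-Frank-Wolfe, and Fact 1 applies.

For (b), $\mathbb E f_t(x_t)\ge\theta f_t(y_t)$, which gives the same regret bound in expectation. The expected number of rounds with $x_t\ne z_t$ is at most $\theta T\le2\alpha T$. ∎

### B.2 Proposition 1

*Proof.* Write $H_t=\sum_{i<t}f_i$.

For concave rewards, let $x_t$ maximize $H_t(x)-\frac{\sqrt T}2\|x\|^2$ over $\mathcal P$. With $1$-Lipschitz rewards and a $\mu$-strongly convex regularizer of range $R$, RFTL has regret at most $R+T/\mu$ (Shalev-Shwartz, 2012, Theorem 2.11). Here this is at most $\frac32\sqrt T$. Optimality of $x_t$ gives
$$x_t=\Pi_{\mathcal P}\big(x_t+\nabla F_{t-1,T}(x_t)-x_t/\sqrt T\big).$$
Since projection is nonexpansive, $\sigma(F_{t,T},x_t)\le1/\sqrt T+1/T$. Hence $\mathcal L_T\le4$.

For general rewards, take a $(1/T)$-net $\mathcal C\subseteq\mathcal P$ of size at most $(3T)^n$. Put $M=n\log(3T)$ and $\eta=\sqrt{M/T}$. Draw $x_t\in\mathcal C$ with probability proportional to $e^{\eta H_t(x_t)}$. The expected regret against $\mathcal C$ is at most $M/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Passing from $\mathcal C$ to $\mathcal P$ adds at most $1$.

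The entropy of $x_t$ is at most $M$, so $\mathbb E H_t(x_t)\ge\max_{\mathcal C}H_t-M/\eta$. Consequently,
$$\mathbb E\big[\max_{\mathcal P}F_{t,T}-F_{t,T}(x_t)\big]\le\frac{\sqrt{MT}+2}{T}.$$
By Lemma 1, $\sigma(F_{t,T},x_t)^2$ is at most twice the quantity in brackets. Thus $\mathbb E[\mathcal L_T]\le2\sqrt{MT}+4$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Deterministic Case

*Proof.* Let $e_1,e_2$ be the standard basis vectors and $\mathcal X=[0,1]^2$. Choose $\delta>0$ with $\gamma^2(1+\delta)<\alpha(1+\gamma^2)$. For a positive integer $M$, let $\phi_1,\phi_2$ be the increasing bijections of $[0,1]$ with
$$\phi_1'(z)\propto\gamma+(1-\gamma)z^M,\qquad\phi_2'(z)\propto1-(1-\gamma)(1-z)^M.$$
Each derivative varies by a factor of at most $1/\gamma$. As $M\to\infty$, we have $\phi_1'(1)\to1/\gamma$ and $\phi_2'(0)\to\gamma$. Define
$$f(x)=\gamma^2(1+\delta)\phi_1(x_1)+(1+\gamma^2)\phi_2(x_2)-\gamma^2\phi_1(x_1)\phi_2(x_2).$$
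The derivative $\partial_if$ is $\phi_i'(x_i)$ times a nonnegative nonincreasing function. So $f$ is monotone and $\gamma$-weakly DR-submodular.

By the choice of $\delta$, we have $f(e_1)<\alpha f(e_2)$. As $M\to\infty$, we also have $\partial_1f(e_1)\to\gamma(1+\delta)$ and $\partial_2f(e_1)\to\gamma$. Fix $M$ with $\partial_1f(e_1)>\partial_2f(e_1)$, and scale $f$ by a positive constant to normalize it.

By continuity, there is $\zeta\in(0,1/4]$ such that every $x\in\mathcal P$ with $x_1\ge1-\zeta$ satisfies
$$\partial_1f(x)\ge\partial_2f(x)\ge0,\qquad f(x)\le\alpha f(e_2)-2\zeta.$$
Call these points *near*. Since $x_2\le1-x_1$ on $\mathcal P$, every near point has $\langle\nabla f(x),e_1-x\rangle\ge0$.

The adversary presents $f$ when the learner's point is near, and the linear function $x\mapsto x_1$ otherwise. The learner is deterministic, so this sequence can be fixed in advance. Let $N$ be the number of rounds of the second kind. Comparing with $e_1$ and $e_2$, respectively, gives
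$$\mathcal R^{\rm lin}\ge\zeta N,\qquad\mathcal R_\alpha\ge2\zeta(T-N)-N.$$
If $N\ge\zeta T$, then $\mathcal R^{\rm lin}\ge\zeta^2T$. Otherwise, $\mathcal R_\alpha\ge\zeta(1-2\zeta)T\ge\zeta^2T$. ∎

### C.2 Randomized Case

*Proof.* Condition on the history before round $t$, and let $\varphi(s)=f_t(z_t+s(y_t-z_t))$. The increments of $V$ and $W$ are
$$\Delta V=\varphi(1)-\varphi(S_t),\qquad\Delta W=-S_t\varphi'(S_t).$$
Both have absolute value at most $D$. We claim that
$$(V_{t-1})_+\,\mathbb E[\Delta V]+(W_{t-1})_+\,\mathbb E[\Delta W]=0.\tag{11}$$
If $W_{t-1}\le0$, then $S_t=1$ and $\Delta V=0$, so both terms vanish. If $W_{t-1}>0\ge V_{t-1}$, then $S_t=0$ and $\Delta W=0$, so both vanish again. In the remaining case, put $\kappa=V_{t-1}/W_{t-1}$. Then
$$\mathbb E[\Delta V]=\int_0^1\varphi'(s)\Pr[S_t\le s]\,ds=\int_0^1\varphi'(s)s^\kappa\,ds,\qquad\mathbb E[\Delta W]=-\kappa\int_0^1\varphi'(s)s^\kappa\,ds,$$
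which proves (11).

For all reals $v$ and $d$, we have $(v+d)_+^2\le(v_++d)^2$. By (11), the potential $(V_t)_+^2+(W_t)_+^2$ therefore grows by at most $2D^2$ per round in expectation. Jensen's inequality gives
$$\mathbb E[V_T]\le D\sqrt{2T},\qquad\mathbb E[W_T]\le D\sqrt{2T}.$$
The first bound is the claimed comparison of rewards. For the first-order regret, Fact 2 holds on every sample path, so
$$\mathcal R^{\rm lin}=\max_{y\in\mathcal P}\sum_{t=1}^T\langle\xi_t,y-z_t\rangle+W_T\le\tfrac32D\sqrt T+W_T.$$
Taking expectations gives $\mathbb E[\mathcal R^{\rm lin}]\le(\frac32+\sqrt2)D\sqrt T\le3D\sqrt T$. The statement about Meta-Frank-Wolfe follows from Fact 1. ∎
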